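# Tight Iteration Bounds for the Weighted-Path-Following Algorithm in Second-Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tang, Dong, Fang and Zhou stated the iteration bound $O(\sigma\sqrt N\log\frac1\varepsilon)$ for weighted path-following over $N$ second-order cones, where $\sigma$ is the condition number of the initial weight and $\varepsilon$ the relative accuracy. We determine the best possible bound when their algorithm may use any nonincreasing multiples of that weight as targets, and any common primal-dual step lengths in $(0,1]$. If $N\ge2$ and the weight is a multiple of the identity on each cone, the stated order is optimal. For general weights, the worst case over all cone dimensions is $\Theta(\sigma^2N\log\frac1\varepsilon)$, provided that $N\ge5$ and that $\sigma$ and $1/\varepsilon$ exceed an absolute constant. On the same examples no choice of updates succeeds with full steps, so the stated bound is false in general. Finally, if the targets may be arbitrary spectral functions of the initial weight, halving the duality gap can still require $\Omega(N)$ iterations with $\sigma=4$.

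**Keywords:** Second-order cone optimization, weighted path, target-following method, Nesterov-Todd step, lower bound

## 1 Introduction

Let $L_n:=\{(x_1;\bar x)\in R\times R^{n-1}: x_1\ge\|\bar x\|\}$, and let $K$ be a product of $N$ such cones. Second-order cone optimization (SOCO) deals with the pair of problems

$$(P)\ \ \min\{c^Tx: Ax=b,\ x\in K\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\in K\}.$$

An available strictly feasible pair $(x_0,s_0)$ is often far from the central path. In linear optimization one can then follow the weighted path through that pair, or a more general sequence of targets. We refer to Jansen et al. [7,8] and Darvay [5].

Tang, Dong, Fang and Zhou [13] carried this method over to SOCO. Their weight $\kappa_0$ is the Nesterov-Todd (NT) scaled point of $(x_0,s_0)$. Each iteration multiplies the target by $1-\theta$ and takes a full step. Put

$$\sigma_c(\kappa_0):=\frac{\lambda_{\max}(\kappa_0)}{\lambda_{\min}(\kappa_0)},\qquad \Gamma:=\frac{\|\kappa_0\|}{\lambda_{\min}(\kappa_0)}\le\sigma_c(\kappa_0)\sqrt N .$$

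Theorem 5.7 of [13] states that $\lceil\frac5{\sqrt2}\sigma_c(\kappa_0)\sqrt N\log\frac1\varepsilon\rceil$ iterations reduce the duality gap by the factor $\varepsilon$. That paper closes by asking for a long-step version.

Weighted centers are known to be delicate on nonpolyhedral cones. Sturm and Zhang [12] proved their existence in the scaled space of semidefinite optimization, and Chua [3] discusses the difficulty of obtaining uniqueness. Chua [4] also gave an efficient centering method on symmetric cones, based on a different target map. Our lower bounds do not apply to that method.

The closest lower bounds known to us concern linear optimization. Todd and Ye [14] proved an $\Omega(n^{1/3})$ bound for long-step primal-dual methods. Deza et al. [6] bent the central path by repeating constraints, which amounts to weighting them. Allamigeon et al. [2] proved exponential bounds, with very large data, for methods confined to a neighborhood of the central path. The idea of slowing an interior-point method near a curved boundary goes back at least to Powell [11].

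We ask how far the bound of [13] can be improved by choosing the updates and step lengths optimally, with full knowledge of the instance. The step length is common to $x$ and $s$ and is at most one. No neighborhood is imposed. We obtain the following results.

(i) If each block of $\kappa_0$ is a multiple of the identity and $N\ge2$, the best number of iterations per unit of $\log\frac1\varepsilon$ lies between $\sqrt{(\Gamma^2-1)/2}$ and $\Gamma+\frac12$ (Theorem 5.1).

(ii) For general weights with $\sigma_c(\kappa_0)\le\sigma$, a damped method needs $O(\sigma^2N\log\frac1\varepsilon)$ iterations (Theorem 5.3). For $N\ge5$ and large $\sigma$ and $1/\varepsilon$, no nonincreasing targets on the ray of $\kappa_0$ do better, and full steps cannot succeed at all (Theorem 5.6). Two cones of the example have dimension $O(\log\frac1\varepsilon)$. This is our main result.

(iii) Letting the targets approach the central path does not restore the square root, as long as they are spectral functions of $\kappa_0$ (Theorem 5.8).

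Section 2 collects properties of the NT scaling, and Section 3 describes the algorithm. Section 4 prepares the components of the examples. The iteration bounds are proved in Section 5.

Throughout, ";" stacks vectors, $x^{(i)}$ is the $i$th block of $x$, and $\|\cdot\|$ is the Euclidean norm. The subscript $+$ marks a quantity after one step. The letter $C$ denotes a positive constant whose value may change from line to line.

## 2 Properties of the Nesterov-Todd scaling

We use the Jordan algebra of $L_n$ as in [1]. Its product is $x\circ s=(x^Ts;\,x_1\bar s+s_1\bar x)$ and its identity is $\mathbf e=(1;0)$. The spectral values of $x$ are $x_1\pm\|\bar x\|$. Their product is $\det x=x^TJx$, where $J:=\mathrm{diag}(1,-I)$, and the sum of their squares is $\|x\|_F^2=2\|x\|^2$. On $K$, the functions $\lambda_{\min}$ and $\lambda_{\max}$ range over all blocks. Expanding the definitions gives

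$$\det x\,\det s-\det(x\circ s)=\|\bar x\|^2\|\bar s\|^2-(\bar x^T\bar s)^2\ge0. \tag{1}$$

For $\zeta\in R^{n-1}$ and $\zeta_0=\sqrt{1+\|\zeta\|^2}$, let

$$B(\zeta):=\begin{bmatrix}\zeta_0&\zeta^T\\ \zeta& I+\frac{\zeta\zeta^T}{1+\zeta_0}\end{bmatrix}.$$

This matrix preserves $L_n$ and $\det$, and $B(\zeta)^{-1}=B(-\zeta)=JB(\zeta)J$.

For $x,s\in\mathrm{int}L_n$ there is exactly one matrix $W=W(x,s)=\omega B(\zeta)$ with $\omega>0$ and $Wx=W^{-1}s$. It depends smoothly on $(x,s)$, and $\omega^4=\det s/\det x$ [10,15]. The scaled point $v=v(x,s):=Wx$ satisfies

$$\|v\|^2=x^Ts,\qquad(\det v)^2=\det x\,\det s. \tag{2}$$

On $K$ these definitions are applied to each block.

**Lemma 2.1.** *For $s,\kappa\in\mathrm{int}L_n$ there is exactly one $x=X(s,\kappa)$ with $v(x,s)=\kappa$. The map $X$ is smooth.*

**Proof.** We need $W=\omega B(\zeta)$ with $W\kappa=s$, and then $x=W^{-1}\kappa$. Since $B(\zeta)^2=B(2\zeta_0\zeta)$, squaring is a bijection on matrices of this form. Hence $W=W(\kappa,s)^2$ is the only choice. □

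In linear optimization, two pairs with the same scaled point satisfy $(x'-x)^T(s'-s)\le0$. This fails in $L_3$. From now on let

$$\hat\kappa:=(1;0;\tfrac35).$$

Its spectral values $\frac25$ and $\frac85$ have ratio 4.

**Lemma 2.2.** *There are interior pairs $(\hat x,\hat s)$ and $(x',s')$ with $v(\hat x,\hat s)=v(x',s')=\hat\kappa$ and $(x'-\hat x)^T(s'-\hat s)>0$.*

**Proof.** Let $k=\frac35$ and $u=\frac15$. For large $\zeta_0$ put

$$\zeta_\pm=\Big(\sqrt{\zeta_0^2-1-u^2};\,\pm u\Big),\qquad B_\pm=B(\zeta_\pm),\qquad m_\pm=1\pm\frac{uk}{1+\zeta_0}.$$

Then

$$B_\pm\hat\kappa=(\zeta_0\pm uk;\ (0;k)+m_\pm\zeta_\pm),\qquad B_\mp^{-1}\hat\kappa=(\zeta_0\pm uk;\ (0;k)-m_\pm\zeta_\mp).$$

Since $(\zeta_0\pm uk)^2-m_\pm^2(\zeta_0^2-1)=1\pm2ukm_\pm$, the inner product of these two vectors is

$$1+k^2\pm4ukm_\pm+2u^2m_\pm^2 .$$

As $\zeta_0\to\infty$, it tends to $\frac{48}{25}$ for the upper sign and to $\frac{24}{25}$ for the lower sign. Take

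$$(\hat x,\hat s)=(B_-^{-1}\hat\kappa,\ B_-\hat\kappa),\qquad (x',s')=(\sqrt2B_+^{-1}\hat\kappa,\ B_+\hat\kappa/\sqrt2).$$

Both pairs have scaled point $\hat\kappa$, and $(x'-\hat x)^T(s'-\hat s)$ tends to $(68-48\sqrt2)/25>0$. □

We fix two such pairs and write $a:=s'-\hat s$.

## 3 The weighted-path-following algorithm with free parameters

The search direction of [13] for a target $\kappa$ is the unique solution of

$$A\Delta x=0,\qquad\Delta s\in\mathrm{range}\,A^T,\qquad W\Delta x+W^{-1}\Delta s=2(\kappa-v). \tag{3}$$

**Algorithm 3.1.**

**Step 1:** Take a strictly feasible pair $(x_0,s_0)$ and $\varepsilon\in(0,1)$. Put $\kappa_0:=v(x_0,s_0)$ and $(x,s):=(x_0,s_0)$.

**Step 2:** Stop if $x^Ts\le\varepsilon\,x_0^Ts_0$.

**Step 3:** Choose a target $\kappa\in\mathrm{int}K$ and a step length $\alpha\in(0,1]$.

**Step 4:** Solve (3), replace $(x,s)$ by $(x,s)+\alpha(\Delta x,\Delta s)$, and return to Step 2.

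A *run* is a finite sequence of iterations in which every iterate is strictly feasible. It is an *$\varepsilon$-run* if its last iterate passes the test in Step 2. It is *weighted* if its targets are $t_1\kappa_0,t_2\kappa_0,\dots$ with $1\ge t_1\ge t_2\ge\dots>0$. The algorithm of [13] takes $t_k=(1-\theta)^k$ and $\alpha=1$.

For one step we define

$$\tilde\kappa:=(1-\alpha)v+\alpha\kappa,\qquad q:=\tfrac\alpha2(W\Delta x-W^{-1}\Delta s).$$

Since $\Delta x^T\Delta s=0$, we have

$$Wx_+=\tilde\kappa+q,\qquad W^{-1}s_+=\tilde\kappa-q,\qquad\|q\|=\alpha\|\kappa-v\|. \tag{4}$$

**Lemma 3.2.** *The step is strictly feasible if $\|q\|_F<\lambda_{\min}(\tilde\kappa)$. After any strictly feasible step, each block satisfies*

$$\|v_+^{(i)}\|\le\|\tilde\kappa^{(i)}\|,\qquad\lambda_{\min}(v_+^{(i)})^2\ge\lambda_{\min}(\tilde\kappa^{(i)})^2-\|q^{(i)}\|_F^2 .$$

*If $\tilde\kappa^{(i)}=\pi\mathbf e$ and $q^{(i)}$ has spectral values $q_1,q_2$, then $v_+^{(i)}$ has spectral values $\sqrt{\pi^2-q_1^2}$ and $\sqrt{\pi^2-q_2^2}$.*

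**Proof.** The first claim follows from (4). In one block, compare $v_+\circ v_+$ with

$$(\tilde\kappa+q)\circ(\tilde\kappa-q)=\tilde\kappa\circ\tilde\kappa-q\circ q.$$

By (2) and (4), both vectors have first coordinate $\|\tilde\kappa\|^2-\|q\|^2$. By (1), the determinant of $v_+\circ v_+$ is at least that of the other vector. Hence so is its smaller spectral value. This gives both inequalities. If $\tilde\kappa=\pi\mathbf e$, then (1) holds with equality, and the two vectors have the same spectral values. □

Along a weighted run, with current target $t\kappa_0$, we define a scale $\tau$ by

$$\tau_0=1,\qquad\tau_+=(1-\alpha)\tau+\alpha t .$$

Induction and Lemma 3.2 give

$$t\le\tau_+\le\tau,\qquad\|v^{(i)}\|\le\tau\|\kappa_0^{(i)}\|\quad\text{for every }i. \tag{5}$$

## 4 Components of the examples

### 4.1 Scalar blocks and copies

A *scalar block* is a cone $L_2$ whose second primal coordinate is constrained to vanish. Its dual vector will start as a multiple of $\mathbf e$, and its targets will be multiples of $\mathbf e$. Then $W$ is a multiple of $I$, and (3) keeps the second dual coordinate at zero. We therefore treat $x$, $s$ and $v=\sqrt{xs}$ in such a block as positive numbers.

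**Lemma 4.1.** *Let $\mu_1,\dots,\mu_n>0$ with $\sum\mu_j^2=1$. Let $E$ be the map that replaces a block $x^{(i)}$ by the $n$ blocks $\mu_jx^{(i)}$. There is an instance with starting pair $(Ex_0,Es_0)$ and weight $E\kappa_0$ whose runs with targets $E\kappa$ are exactly the images under $E$ of the original runs with targets $\kappa$. The duality gaps agree.*

**Proof.** Take the primal affine space $Ex_0+E\ker A$ and the objective vector $Es_0$. The map $E$ is an isometry, so it sends primal and dual feasible directions to primal and dual feasible directions. Also $W(\mu x,\mu s)=W(x,s)$. Thus $(E\Delta x,E\Delta s)$ solves the new system (3), whose solution is unique. □

With $\mu_j=1/\sqrt n$ we call this *splitting* the block into $n$ copies.

### 4.2 A cone that limits the steps

Consider a convex quadratic problem over a product $K'$ of second-order cones,

$$\min\{f(x)=c^Tx+\tfrac12\|Hx\|^2:\ Ax=b,\ x\in K'\}. \tag{6}$$

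We write it as a SOCO problem with objective $c^Tx+\chi/2$ and one more block,

$$x^*=\left(\tfrac{\chi+1}2;\ \tfrac{\chi-1}2;\ Hx\right).$$

We call this block the *paraboloid*, and we put $p:=\sqrt{\det x^*}=\sqrt{\chi-\|Hx\|^2}$.

The primal feasible directions are $(\Delta x,(\delta;\delta;H\Delta x))$ with $A\Delta x=0$ and $\delta\in R$. It follows that $(s,s^*)$ satisfies the dual equations whenever

$$s^*=Jx^*,\qquad s-\nabla f(x)\in\mathrm{range}\,A^T. \tag{7}$$

In that case $v^*=p\mathbf e$, by (2). Any starting value $p>0$ can be obtained by choosing $\chi$.

The *displacement* of a step is $\ell:=\|H(x_+-x)\|$.

**Lemma 4.2.** *Suppose that* (7) *holds and that the target of the paraboloid is $\pi\mathbf e$. Then* (7) *holds after a strictly feasible step. With $\tilde p:=(1-\alpha)p+\alpha\pi$, one has*

$$p_+^2+\ell^2=p^2+2\alpha p(\pi-p)=2p\tilde p-p^2\le\tilde p^{\,2}. \tag{8}$$

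**Proof.** Write $\Delta x^*=d$ and $\Delta s^*=Jd'$. The first two coordinates of $d$ are equal. The same is true of $d'$, because the dual direction is orthogonal to the primal direction that changes only $\chi$.

In this block $\omega=1$, so $W^{-1}J=JW$. Thus (3) reads

$$Wd+JWd'=2(\pi-p)\mathbf e.$$

Hence $W(d-d')$ is a multiple of $\mathbf e$, and $d-d'$ is a multiple of $x^*$. The first two coordinates of $x^*$ differ, so $d=d'$.

Orthogonality to all primal directions now gives $\Delta s-H^TH\Delta x\in\mathrm{range}\,A^T$. So (7) persists.

Multiplying (3) by $(v^*)^T$ gives $(x^*)^TJd=p(\pi-p)$. Moreover $\alpha^2d^TJd=-\ell^2$. Expanding $\det(x^*+\alpha d)$ yields (8). □

Thus each step uses up $\ell^2$ of the slack $p^2$, and only an amount proportional to $\alpha$ is restored.

### 4.3 A weighted center that must jump

The next lemma gives a family of quadratic problems, with parameter $\beta$, whose weighted centers cannot be followed in small steps as $\beta$ increases.

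**Lemma 4.3.** *There are a positive definite $Q\in R^{3\times3}$, a vector $d\in R^3$ and a number $\eta>0$ such that no sequence $(x_l,s_l,\beta_l)$, $l=1,\dots,n$, with $x_l,s_l\in\mathrm{int}L_3$, has all of the following properties:*

(a) $\|v(x_l,s_l)-\hat\kappa\|\le\eta$ *and* $\|s_l-\hat s-Q(x_l-\hat x)+\beta_ld\|\le\eta$;

(b) $\|x_{l+1}-x_l\|\le\eta$ *and* $0\le\beta_{l+1}-\beta_l\le\eta$;

(c) $-1\le\beta_1\le-\frac1{10}$ *and* $\frac1{10}\le\beta_n\le1$.

**Proof.** Put $\nu=2/a^T(x'-\hat x)>0$. For small $\delta>0$, consider the solutions of

$$v(x,s)=\hat\kappa,\qquad s=\hat s+ya+\delta(x-\hat x),\qquad y\in R, \tag{9}$$

and let $\phi:=\nu a^T(x-\hat x)-y$.

For $0\le y\le1$, the vector $\hat s+ya-\delta\hat x$ lies in a fixed compact subset of $\mathrm{int}L_3$. So $x^Ts=\|\hat\kappa\|^2$ bounds $x$, and Lemma 2.1 gives $x=X(\hat s+ya,\hat\kappa)+O(\delta)$. We can therefore fix $\delta$ so that

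$$y=0\ \Rightarrow\ \phi<\tfrac13,\qquad y=1\ \Rightarrow\ \phi>\tfrac23. \tag{10}$$

Since $\hat s-\delta\hat x$ and $s'-\delta\hat x$ belong to $L_3$, every solution of (9) satisfies $y\,a^Tx\le\|\hat\kappa\|^2$ and $(y-1)a^Tx\le\|\hat\kappa\|^2$. The first inequality bounds $a^Tx$ from above for $y\ge1$. The second bounds it from below for $y\le0$. Hence, for some $T>0$,

$$y\ge0\ \Rightarrow\ \phi\le T,\qquad y\le1\ \Rightarrow\ \phi\ge-T. \tag{11}$$

Take $Q=\nu aa^T+\delta I$ and $d=11Ta$. To a triple $(x,s,\beta)$ attach the number $y=\nu a^T(x-\hat x)-11T\beta$. Property (a) with $\eta=0$ then says that (9) holds with $\phi=11T\beta$.

Suppose that sequences exist for arbitrarily small $\eta$. Their members are uniformly bounded, because $x^Ts$ is bounded and $Q$ is positive definite. By (2) they stay away from the boundary. So all limit points as $\eta\to0$ solve (9).

By (c) and (11), we have $y_1>1$ and $y_n<0$ for small $\eta$. By (b), there are indices $l<l'$ with $y_l=1+O(\eta)$ and $y_{l'}=O(\eta)$. In the limit, $\beta_l\le\beta_{l'}$ contradicts (10). □

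## 5 Analysis of the algorithm

### 5.1 Weights that are multiples of the identity on each cone

**Theorem 5.1.** *Let $N\ge2$, and let each block of $\kappa_0$ be a positive multiple of $\mathbf e$.*

(i) *On every instance with this weight, full steps with $\theta=1/(1+2\Gamma)$ give an $\varepsilon$-run of at most $\lceil(\Gamma+\frac12)\log\frac1\varepsilon\rceil$ iterations.*

(ii) *For every choice of the $N$ multiples there is an instance, with cones of dimension at most three, on which every weighted $\varepsilon$-run has at least $\sqrt{(\Gamma^2-1)/2}\,\log\frac1\varepsilon-2$ iterations, for every $\varepsilon$.*

**Proof.** (i) We show that $\|\kappa-v\|_F^2\le\frac34\lambda_{\min}(\kappa)^2$ before each step. This holds for the first step, because $2\theta^2\Gamma^2=\frac12(1-\theta)^2$.

Assume it for some step, and normalize $\lambda_{\min}(\kappa)=1$. Let $\kappa_j$ and $q_j$ denote the $2N$ spectral values of $\kappa$ and $q$. By Lemma 3.2 the step is strictly feasible, and $v_+$ has spectral values $\kappa_j-e_j$ with $0\le e_j\le\frac23q_j^2$. Thus $S:=\sum e_j\le\frac12$, and

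$$\|(1-\theta)\kappa-v_+\|_F^2=\sum(e_j-\theta\kappa_j)^2\le S^2-2\theta S+2\theta^2\Gamma^2\le\tfrac34(1-\theta)^2 .$$

This closes the induction. By (5), the gap after $k$ steps is at most $(1-\theta)^{2k}x_0^Ts_0$, which gives (i).

(ii) Apply (6) to $\min\{z^2/2:z\ge0\}$. Start at $z=1$ and $p=\gamma:=(\Gamma^2-1)^{-1/2}\le1$. Lemma 4.1 and a common rescaling turn this instance into one with the prescribed weight. So it suffices to treat these two blocks.

By (7) the dual variable of $z$ equals $z$, and (3) gives $z=\tau$ throughout. Put $\varrho=p/(\gamma\tau)$, which lies in $(0,1]$ by (5). Since $\tilde p\le\gamma\tau_+$, relation (8) implies

$$(\tau-\tau_+)^2\le2\gamma\tau_+p-2pp_+=2\gamma^2\tau\tau_+\,\varrho(1-\varrho_+).$$

Consequently

$$\log\frac\tau{\tau_+}\le\frac{\tau-\tau_+}{\sqrt{\tau\tau_+}}\le\frac\gamma{\sqrt2}(1+\varrho-\varrho_+).$$

Summing over $k$ steps gives $\log(1/\tau_k^2)\le\sqrt2\gamma(k+1)$. An $\varepsilon$-run ends with $\tau_k^2\le\varepsilon(1+\gamma^2)$. Hence

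$$k\ge\frac1{\sqrt2\gamma}\log\frac1\varepsilon-\frac\gamma{\sqrt2}-1,$$

which proves (ii). □

**Remark 5.2.** For the multiples $1,\sigma,\dots,\sigma$, the lower bound is $\sigma\sqrt{(N-1)/2}\,\log\frac1\varepsilon-2$. For large $N$ and small $\varepsilon$, adaptive updates and line searches can therefore improve the bound of [13] by a factor of at most about five.

### 5.2 Arbitrary weights

The upper bound is the classical long-step argument of Kojima, Mizuno and Yoshise [9], applied with a weight.

**Theorem 5.3.** *For every instance and every strictly feasible start, the choices $t=\|v\|/(2\|\kappa_0\|)$ and $\alpha=1/(20\Gamma^2)$ give a weighted $\varepsilon$-run of at most $\lceil20\Gamma^2\log\frac1\varepsilon\rceil$ iterations.*

**Proof.** Put $\mu=1/(4\Gamma)$. We maintain $\lambda_{\min}(v)\ge\mu\|v\|$, which holds at the start.

Normalize $\|v\|=1$. Then $\lambda_{\min}(\kappa)=2\mu$, so $\lambda_{\min}(\tilde\kappa)\ge(1+\alpha)\mu$. Since $\kappa^Tv\ge0$, we have $\|q\|_F^2\le\frac52\alpha^2=2\alpha\mu^2$. By Lemma 3.2 the step is strictly feasible, $\lambda_{\min}(v_+)\ge\mu$, and $\|v_+\|\le1-\alpha/2$. Thus $t$ decreases, and each step multiplies the gap by at most $e^{-\alpha}$. □

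We now construct an instance that attains this order. It contains the problem of Lemma 4.3, together with two large cones that make its parameter $\beta$ sweep through the critical range once at each scale.

Fix $Q,d,\eta$ as in Lemma 4.3. Let $\Lambda,M,\rho\ge2$, let $0<\gamma<1$, and let $m\ge1$ be an integer. The variables are $z,w\in R$, $\xi\in R^3$ and $u=(u_0;\dots;u_m)$. Put

$$r=\sum_{j=0}^m\rho^{-j}u_j,\qquad D=\mathrm{diag}(1,\rho^{-2},\dots,\rho^{-2m}).$$

The four blocks of problem (6) are the scalar block $x^{(1)}=z$ and

$$x^{(2)}=\xi,\qquad x^{(3)}=(1;u),\qquad x^{(4)}=(w;Du).$$

The objective is $\Lambda w+\Phi$, where

$$\Phi(z,r,\xi)=\tfrac{M^2}2z^2+\tfrac\Lambda2(r-3z)^2+\tfrac12\xi^TQ\xi+\xi^T(zh-rd)$$

and the vector $h$ is defined next.

We start at $z=1$ and $\xi=\hat x$. With these values fixed, let $(u,w)$ minimize

$$\Lambda w+\Phi-\tfrac{\gamma^2}2\left(\log\det x^{(3)}+\log\det x^{(4)}\right).$$

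A minimizer exists, because $u$ is bounded and the cost of $w$ is linear. It does not depend on $h$. Let $r_0$ be its value of $r$, so that $|r_0|\le2$, and set

$$h=\hat s-Q\hat x+r_0d.$$

The vector $h$ is bounded independently of all parameters. So for large $\Lambda$, and then large $M$, the form $\Phi$ is positive definite, uniformly in $\rho$, $m$ and $\gamma$.

The dual starting point is

$$s^{(1)}=\partial_z\Phi>0,\qquad s^{(2)}=\hat s,\qquad s^{(i)}=\gamma^2Jx^{(i)}/\det x^{(i)}\quad(i=3,4).$$

We add the paraboloid with $p=\gamma$ and $s^*=Jx^*$. Then (7) holds, and

$$\kappa_0=(\kappa_0^{(1)};\ \hat\kappa;\ \gamma\mathbf e;\ \gamma\mathbf e;\ \gamma\mathbf e).$$

By Lemma 4.2, every iterate of a weighted run satisfies

$$s^{(1)}=\partial_z\Phi,\qquad s^{(2)}=Q\xi+zh-rd. \tag{12}$$

We choose first $\Lambda$ large, then $M$ and $\rho$ large, and finally $\gamma$ small. The symbol $o(1)$ denotes a quantity that the choices of $M,\rho,\gamma$ make as small as we wish, uniformly in $m$ and in the run. The constants $C$ may depend on $\Lambda,M,\rho$, but not on $\gamma$, $m$ or the run.

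For $0\le j\le m$, an iterate is said to lie in *window $j$* if $\frac45\le\rho^j\tau\le\frac54$.

**Lemma 5.4.** *In every weighted run the following statements hold.*

(i) *$\ell\le\gamma\tau$, and for $i=1,2$,*

$$\lambda_{\min}(v^{(i)})\ge(1-C\gamma^2)\,\tau\lambda_{\min}(\kappa_0^{(i)}),\qquad\alpha\|t\kappa_0^{(i)}-v^{(i)}\|\le C\ell .$$

(ii) *$z=(1+o(1))\tau$ and $|r|+\|\xi\|\le C\tau$.*

(iii) *$r=(1+o(1))\rho^{-j}$ in window $j$.*

**Proof.** *Upper estimates.* Put $g=-\partial_r\Phi/\Lambda=3z-r+d^T\xi/\Lambda$. Let $(u',w')$ be any point with $\|u'\|\le1$ and $\|Du'\|\le w'$. By (7) and (5),

$$\Lambda\big[(w-gr)-(w'-gr')\big]=\sum_{i=3,4}(s^{(i)})^T(x^{(i)}-x'^{(i)})\le2\gamma^2\tau^2. \tag{13}$$

Taking $(u',w')=0$ gives $r^2\le3zr+r\,d^T\xi/\Lambda+\tau^2$. From (12) and $\xi^Ts^{(2)}\le\tau^2\|\hat\kappa\|^2$, the norm $\|\xi\|$ is at most an absolute constant times $\tau+z+|r|$. Hence, for all large $\Lambda$,

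$$|r|+\|\xi\|\le C_0(\tau+z)$$

with an absolute constant $C_0$. We fix such a $\Lambda$ with $\Lambda\ge40C_0\|d\|$. Now

$$(v^{(1)})^2=z\,\partial_z\Phi=M^2z^2+O((\tau+z)^2),\qquad(\kappa_0^{(1)})^2=M^2+O(1), \tag{14}$$

with implied constants independent of $M$. By (5), $z\le(1+o(1))\tau$. In particular $|r|+\|\xi\|\le3C_0\tau$.

*Proof of* (i). Let $e:=\gamma\tau-p\in[0,\gamma\tau]$. Since $\tilde p\le\gamma\tau_+$, relation (8) gives $\ell\le\gamma\tau_+$ and

$$e_+=(1-\alpha)e+\tilde p-p_+\ge(1-\alpha)e+\frac{\ell^2}{2\gamma\tau_+}. \tag{15}$$

Fix $i\in\{1,2\}$ and write $\lambda=\lambda_{\min}(\kappa_0^{(i)})$. We prove by induction that

$$\lambda_{\min}(v^{(i)})\ge\tau\lambda-C_1\gamma e. \tag{16}$$

The constant $C_1$ is chosen below, and $\gamma$ is so small that $C_1\gamma^2\le\lambda/2$. At the start (16) is an equality.

If (16) holds, then $\lambda_{\min}(v^{(i)})\ge\tau\lambda/2$. By (2), (12) and the upper estimates, $(x^{(i)},s^{(i)})/\tau$ lies in a fixed compact set of interior pairs. So $W^{(i)}$ and its inverse are bounded, independently of $C_1$. By (12), the step changes $x^{(i)}$ and $s^{(i)}$ by at most $C\ell$. Therefore

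$$\|q^{(i)}\|_F\le C\ell,\qquad\alpha\|t\kappa_0^{(i)}-v^{(i)}\|\le C\ell .$$

By concavity of $\lambda_{\min}$,

$$\lambda_{\min}(\tilde\kappa^{(i)})\ge\tau_+\lambda-C_1\gamma(1-\alpha)e\ge\tau_+\lambda/2.$$

Lemma 3.2 then gives

$$\lambda_{\min}(v_+^{(i)})\ge\tau_+\lambda-C_1\gamma(1-\alpha)e-C_2\ell^2/\tau_+,$$

where $C_2$ does not depend on $C_1$. With $C_1=2C_2$, inequality (15) closes the induction. This proves (i), and (ii) now follows from (14).

*Proof of* (iii). Put $\mathsf r=\rho^jr$, $\mathsf g=\rho^jg$ and $\mathsf w=\rho^{2j}w$. In window $j$, the numbers $\mathsf r$ and $\mathsf g$ are bounded by an absolute constant. Apply (13) with $u'$ the unit vector of index $j$ and $w'=\rho^{-2j}$. This gives

$$\mathsf w-\mathsf g\mathsf r\le1-\mathsf g+o(1), \tag{17}$$

so $\mathsf w$ is bounded as well.

Using $|u_k|\le1$ for $k>j$ and $|u_k|\le\rho^{2k}w$ for $k<j$, we get

$$|\mathsf r-u_j|\le\frac{1+\mathsf w}{\rho-1}=o(1).$$

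Hence $\mathsf r\le\min\{1,\mathsf w\}+o(1)$. It follows that $\mathsf g\ge\frac{12}5-1-\frac1{10}-o(1)\ge\frac65$, and (17) gives $(\mathsf g-1)(1-\mathsf r)\le o(1)$. Thus $\mathsf r=1+o(1)$. □

**Lemma 5.5.** *Let $1\le j\le m$. A weighted run that reaches $\tau<\frac45\rho^{-j}$ has at least $1/(C\gamma^2)$ iterates in window $j$. The step from at least one of them has length $\alpha\le C\gamma^2$.*

**Proof.** The start lies in window 0, so $r_0=1+o(1)$. In window $j$, put $\beta=\rho^{-j}/\tau-1$. This number lies in $[-\frac15,\frac14]$ and is nondecreasing along the run. By (12) and Lemma 5.4,

$$\left\|\frac{s^{(2)}}\tau-\hat s-Q\Big(\frac\xi\tau-\hat x\Big)+\beta d\right\|=o(1).$$

We fix $M$ and $\rho$ so that this is at most $\eta$ for all small $\gamma$.

Call an iterate in the window *close* if $\|v^{(2)}/\tau-\hat\kappa\|\le\eta$, and *far* otherwise. For close iterates, the triples $(\xi/\tau,s^{(2)}/\tau,\beta)$ have property (a) of Lemma 4.3.

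By (5) and Lemma 5.4,

$$\sqrt{z\,\partial_z\Phi}=v^{(1)}=(1+O(\gamma^2))\,\tau\kappa_0^{(1)}. \tag{18}$$

Both factors under the root are comparable to $\tau$ and change by at most $C\ell$ in a step. Hence each step changes $\tau$ by a factor $1-O(\gamma)$. So the first and last iterates in the window have $\beta=-\frac15+O(\gamma)$ and $\beta=\frac14-O(\gamma)$. For the same reason, between any two iterates in the window, $\beta$ and $\xi/\tau$ change by at most $C(\rho^j\sum\ell+\gamma)$, where the sum is over the intervening steps.

Let $S$ be the largest value of $\rho^j\sum\ell$ over the steps taken from a string of consecutive far iterates. Suppose that $S$ and $\gamma$ were both below a suitable constant. Then close iterates would exist, and the sequence of all of them would also have properties (b) and (c). Lemma 4.3 excludes this. Thus $S\ge1/C$.

Consider a string that attains $S$, and let $n$ be its length. At each of its iterates, Lemma 5.4(i) and (18) give

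$$\alpha\eta\tau\le\alpha\|\tau\hat\kappa-v^{(2)}\|\le\alpha\|t\hat\kappa-v^{(2)}\|+\alpha|t-\tau|\,\|\hat\kappa\|\le C\ell+C\alpha\gamma^2\tau .$$

So $\alpha\le C\rho^j\ell$. By (8) and $t\le\tau$,

$$\ell^2\le p^2-p_+^2+\alpha\gamma^2\tau^2 .$$

We sum over the string and use $p\le\gamma\tau$ and the Cauchy-Schwarz inequality. This yields

$$\frac{S^2}n\le\rho^{2j}\sum\ell^2\le C\gamma^2(1+S)\le C\gamma^2S. \tag{19}$$

Therefore $n\ge S/(C\gamma^2)\ge1/(C\gamma^2)$. The mean step length on the string is at most $CS/n\le C\gamma^2$. □

**Theorem 5.6.** *There is an absolute constant $C_*$ with the following property. For all $N\ge5$, $\sigma\ge C_*$ and $0<\varepsilon\le1/C_*$, there are an instance with $N$ cones and a strictly feasible start with $\sigma_c(\kappa_0)\le\sigma$ such that every weighted $\varepsilon$-run*

(i) *has at least $C_*^{-1}\sigma^2N\log\frac1\varepsilon$ iterations;*

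(ii) *contains a step of length at most $C_*/(\sigma^2N)$.*

*Two of the cones have dimension $O(\log\frac1\varepsilon)$, and the others have dimension at most seven. In each block of $\kappa_0$, the ratio of the spectral values is 1 or 4.*

**Proof.** In the instance above, split blocks 1 and 2 into $\lceil\frac{N-3}2\rceil$ and $\lfloor\frac{N-3}2\rfloor$ copies. There are now $N$ cones. The spectral values of the weights of the copies lie between $1/(C_3\sqrt N)$ and $C_3/\sqrt N$, for an absolute constant $C_3$.

Take $\gamma=C_3/(\sigma\sqrt N)$. For large $\sigma$ this is small enough for Lemma 5.5, and $\sigma_c(\kappa_0)\le\sigma$. By Lemma 4.1 it suffices to consider runs of the unsplit instance.

Its initial gap is at most $2(\kappa_0^{(1)})^2$. By Lemma 5.4(i), every later gap is at least $\frac14\tau^2(\kappa_0^{(1)})^2$. So an $\varepsilon$-run ends with $\tau\le\sqrt{8\varepsilon}$.

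Let $m$ be the largest integer with $\frac45\rho^{-m}>\sqrt{8\varepsilon}$. For small $\varepsilon$ we have $m\ge1$ and $m=\Theta(\log\frac1\varepsilon)$. Applying Lemma 5.5 to the disjoint windows $1,\dots,m$ proves both claims. □

**Corollary 5.7.** *In the range of Theorem* 5.6, *the worst-case length of a shortest weighted $\varepsilon$-run is $\Theta(\sigma^2N\log\frac1\varepsilon)$. On the instances of that theorem there is no weighted $\varepsilon$-run with full steps.*

**Proof.** Combine Theorems 5.3 and 5.6, and note that $C_*/(\sigma^2N)<1$. □

Thus Theorem 5.7 of [13] does not hold for general weights, and no smaller or adaptive $\theta$ repairs it. The error is in equation (27) of [13], which identifies $v_+\circ v_+$ with $\kappa\circ\kappa-q\circ q$. The vector $v_+$ is computed with a new scaling, which can rotate its spectral vectors. By Lemma 3.2, this is harmless for the weights of Theorem 5.1.

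### 5.3 Targets that approach the central path

In [8] the weight is also changed during the run, in order to improve centrality. The direct analogue in SOCO is a target $f(\kappa_0)$, obtained by applying a function $f:(0,\infty)\to(0,\infty)$ to every spectral value of $\kappa_0$.

Call a run *spectral* if all its targets have this form. The function may be different at each step, and no monotonicity is required. Targets on the central path are included.

**Theorem 5.8.** *For every sufficiently large $N$ there is an instance with $N$ cones and $\sigma_c(\kappa_0)=4$ on which every spectral $\frac12$-run has $\Omega(N)$ iterations. No such run uses only full steps.*

**Proof.** Let $\lambda^0=(\frac25,\frac85)$. For $\lambda\in R^2$, let $\kappa(\lambda)$ be obtained from $\hat\kappa$ by replacing each spectral value $\lambda_i^0$ by $\lambda_i$. By Lemma 2.2 and the mean value theorem, there is a point $\tilde s$ between $\hat s$ and $s'$ such that

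$$F(y,\lambda):=a^TX(\tilde s+ya,\kappa(\lambda))\quad\text{satisfies}\quad F_y(0,\lambda^0)>0 .$$

*The instance.* We form four groups of blocks, one for each $i\in\{1,2\}$ and each of the two lists $\mathcal M=(1)$ and $\mathcal M=(3,-2,-2)$. A group contains:

- $2n$ cones $L_3$, each started at $(X(\tilde s,\hat\kappa),\tilde s)$;
- one scalar block for each entry $\mu$ of $\mathcal M$, started at $((\lambda_i^0)^2,1)$.

Let $\mathbf a$ be the vector whose components are $a$ on $n$ of the cones $L_3$, $-a$ on the other $n$, and $\mu$ on the scalar blocks. Choose $n$ large, and define $\nu>0$ by

$$\frac1\nu=2nF_y(0,\lambda^0)-(\lambda_i^0)^2\sum\mu^2 .$$

Give the group the convex quadratic objective for which (7) reads

$$s=s_0+y\,\mathbf a+\delta(x-x_0),\qquad y=\nu\,\mathbf a^T(x-x_0).$$

Let $\mathcal T$ be the two-dimensional space of vectors that equal $\kappa(\lambda)$ on every cone $L_3$ and $\lambda_i$ on the scalar blocks with index $i$. It contains all spectral targets.

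*The start is isolated.* Let $\delta=0$. Suppose that $x$ is near $x_0$ and that $v(x,s)\in\mathcal T$, with parameter $\lambda$. By Lemma 2.1, each group satisfies

$$\frac y\nu=n\big[F(y,\lambda)-F(-y,\lambda)\big]+\sum_\mu\mu\Big[\frac{\lambda_i^2}{1+\mu y}-(\lambda_i^0)^2\Big].$$

Put $e_i=\lambda_i^2-(\lambda_i^0)^2$. The terms linear in $y$ cancel, and we are left with

$$e_i\sum\mu+(\lambda_i^0)^2y^2\sum\mu^3=O(|y|\,\|e\|+|y|^3).$$

Here $(\sum\mu,\sum\mu^3)$ equals $(1,1)$ or $(-1,11)$. Let $Y$ be the largest of the four values $|y|$. The four equations give $\|e\|=O(Y^2)$, and their sum then gives $Y^2=O(Y^3)$. Hence $Y=0$, $e=0$ and $x=x_0$.

By continuity, we can now fix $\delta>0$ and a radius $\varrho>0$ with two properties:

- On the ball $\|x-x_0\|\le\varrho$, the pair $(x,s)$ is interior and $x^Ts\ge\frac23x_0^Ts_0$.
- On the shell $\varrho/2\le\|x-x_0\|\le\varrho$, the distance from $v(x,s)$ to $\mathcal T$ is at least $1/C$.

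Add the paraboloid with $p=\gamma\lambda_1^0$, where $\gamma^{-2}$ is a large integer. Split every other block into $\gamma^{-2}$ copies. The new weight has only the spectral values $\gamma\lambda_1^0$ and $\gamma\lambda_2^0$. We add boundedly many independent scalar blocks of weight $\gamma\lambda_1^0$, to obtain exactly $N=\Theta(\gamma^{-2})$ cones.

By Lemma 4.1, a spectral run gives a run of the unsplit instance with targets in $\mathcal T$ and $\pi=\gamma\lambda_1$. The paraboloid and the added blocks contribute $O(\gamma^2)$ to the initial gap. So the run must leave the ball in order to halve the gap.

*The count.* Consider the steps up to the first exit from the ball. The scalings are bounded on the ball, and $H$ is injective because $\delta>0$. So $\alpha\|\kappa-v\|\le C\ell$ on the four groups. In particular

$$\alpha\pi\le C_4\gamma(\alpha+\ell)$$

for a constant $C_4$. Let $P=\max\{p,C_4\gamma\}$. Then (8) gives $p_+^2+\ell^2\le(P+C_4\gamma\ell)^2$, and hence

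$$p_+^2\le\frac{P^2}{1-C_4^2\gamma^2},\qquad\ell\le\frac P{1-C_4\gamma}.$$

If the exit takes more than $\gamma^{-2}$ steps, the count is proved. Otherwise $p\le C\gamma$ and $\ell\le C\gamma$ up to the exit. The run then contains a string of consecutive iterates in the shell with $S=\sum\ell\ge1/C$.

At these iterates $\alpha\le C\ell$, so (8) gives $\ell^2\le p^2-p_+^2+C\gamma^2\ell$. Summing as in (19), we find that the string has at least $1/(C\gamma^2)=\Omega(N)$ members.

With full steps, (8) gives $\ell\le\pi\le C_4\gamma(1+\ell)$, so $\ell\le C\gamma$ at every step up to the exit. The run must therefore visit the shell. There $1=\alpha\le C\ell\le C\gamma$, which is false for large $N$. □

By Theorem 5.3, the order $N$ in Theorem 5.8 is attained.

## Conclusions

With optimal updates and step lengths, weighted path-following has worst-case complexity of order $\sigma\sqrt N\log\frac1\varepsilon$ when the weight is a multiple of the identity on each cone. In the range of Theorem 5.6, a spectral ratio of 4 inside some cones raises this to $\sigma^2N\log\frac1\varepsilon$. The long-step method of Theorem 5.3 is then optimal among weighted runs, whereas full steps can fail for every update rule.

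Several questions remain. The constants in Theorems 5.6 and 5.8 come from compactness and have not been computed. Our bounds do not cover different primal and dual step lengths, steps longer than one, or targets that turn with the spectral vectors of the current iterate. We also do not know whether the factor $\log\frac1\varepsilon$ in Theorem 5.6 persists when all cone dimensions are bounded.
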